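# A local cube-root law for the extended Kalman filter in nonlinear least-squares problems with curved redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended Kalman filter (EKF) is studied on nonlinear least-squares problems with redundant parameters, whose solutions form a manifold. We assume i.i.d. data generated by the model, bounded nondegenerate noise, a small initial error and covariance, and a second-order nondegeneracy condition on the redundancy. With high probability the filter then excites itself: up to logarithmic factors, its whole covariance matrix and its distance from the manifold are at most $t^{-1/3}$. With a small covariance inflation $\alpha$, the corresponding bound is $\alpha^{1/3}$ for $\alpha^{-1}\le t\le\alpha^{-6/5}$, a range in which the covariance for a redundant linear model blows up. With one redundant parameter and no inflation, the exponent is exact. The error is $t^{-1/3+o(1)}$ infinitely often, against $t^{-1/2+o(1)}$ for batch least squares, and the norm of the covariance oscillates between $t^{-1/2+o(1)}$ and $t^{-1/3+o(1)}$. Applications to neural networks, bilinear regression, and robotic mapping are given.

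**Keywords** Nonlinear least squares · Extended Kalman filter · Redundant parameters · False observability · Covariance windup

## 1 Introduction

The EKF is a standard way of solving a nonlinear least-squares problem one datum at a time. Its convergence theory usually supposes that the data determine all the parameters. This takes the form of a rank condition on the Jacobians [2], of bounds on the covariance matrix [3], or of a nonsingular information matrix [4]. Alessandri, Cuneo, Pagnan, and Sanguineti [1] proposed an EKF with inflated covariance for training neural networks. They analyzed its error by assuming a positive-definite Hessian and a bounded covariance, and they suggested that the covariance is a useful, though inexact, measure of uncertainty.

The data cannot determine all the parameters when the model has a continuous symmetry, such as a product of two gains or an unknown reference frame. The solutions then form a manifold $\mathcal M$. For linear models the consequences are elementary. The estimate approaches $\mathcal M$ at the rate $t^{-1/2}$, and the covariance along $\mathcal M$ stays constant, or grows exponentially if it is inflated.

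For nonlinear models, batch least squares and averaged stochastic gradient descent [5] retain the rate $t^{-1/2}$. Much less is known about the EKF. Julier and Uhlmann [6] showed that in robotic mapping it reduces the variance of a heading that cannot be observed. This was traced to the moving linearization point [7, 8], and filters that avoid it have been designed [8, 9]. To our knowledge, neither the rate of this spurious gain of information nor its long-run effect on the estimate has been determined.

We address both questions for i.i.d. data generated by the model with bounded nondegenerate noise. The filter starts near $\mathcal M$ with a small covariance, and the redundancy is curved in the sense of Assumption 3. The following hold with high probability.

1. Without inflation, the EKF converges to a point of $\mathcal M$. Up to logarithms, its distance from $\mathcal M$ is at most $t^{-1/3}$. So is its covariance, even in the directions on which the data carry no information.
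2. With a small inflation $\alpha$, there is no covariance windup during $\alpha^{-6/5}$ steps. On this horizon, a covariance bound of the kind assumed in [1, 3] holds without identifiability.
3. With one redundant parameter and no inflation, the exponent $1/3$ is exact for both the error and the covariance. The EKF is thus polynomially slower than the least-squares solution it is meant to track. The norm of its covariance obeys no single power law, and oscillates between the exponents $1/3$ and $1/2$.

The proofs separate a slowly moving plane from a fast motion within it, which is driven by multiplicative noise and comes in rare bursts. Bursts caused by poor excitation are familiar in adaptive control [10]. Our use of fractional moments follows the theory of stochastic flows [11], and our lower bound on the information is a discrete form of Tanaka's local-time argument.

Section 2 states the algorithm and proves the general bounds. Section 3 shows that they are exact, Sect. 4 applies them, and Sect. 5 discusses their limits. The technical lemmas are in the Appendix.

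## 2 Statement and analysis of the algorithm

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\Delta f_t=f_{t+1}-f_t$. Conditional expectation given the data with index less than $t$ is denoted by $E_t$. Positive constants $c,C$ may change from line to line and depend only on the model and the law of the data. We write $f\asymp g$ for $cg\le f\le Cg$.

Let $\gamma(w,x)\in\mathbb R^p$ be a model that is differentiable in the parameter $w\in\mathbb R^n$.

**Problem NLS$_t$** Minimize $J_t(w)=\frac1{t+1}\sum_{i=0}^t|y_i-\gamma(w,x_i)|^2$.

**EKF Algorithm with inflation $\alpha\ge0$** For $t=0,1,\dots$,

$$
\begin{aligned}
H_t&=\partial_w\gamma(\hat w_t,x_t), & K_t&=P_tH_t^T(H_tP_tH_t^T+I)^{-1},\\
\hat w_{t+1}&=\hat w_t+K_t[y_t-\gamma(\hat w_t,x_t)], & P_{t+1}&=(1+\alpha)(P_t-K_tH_tP_t).
\end{aligned}\tag{1}
$$

For $\alpha=0$ this is the standard EKF. For $\alpha>0$ it is the algorithm of [1] with unit weighting matrices and without the additive term $\epsilon I$. A constant weighting matrix is removed by rescaling the outputs.

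**Assumption 1** We have $y_t=\gamma(w^*,x_t)+e_t$. The pairs $(x_t,e_t)$ are i.i.d. and lie in a compact set. Moreover $E[e_t\mid x_t]=0$ and $E[e_te_t^T\mid x_t]\ge cI$.

**Assumption 2** Near $w^*$ one has $\gamma(w,x)=g(\pi(w),x)$, where $\pi$ is a smooth map into $\mathbb R^k$ with Jacobian of rank $k$, and $q=n-k\ge1$. The map $g$ is smooth in its first argument, with jointly continuous derivatives. Its Jacobian $g'$ in that argument satisfies $E[g'^Tg']>0$ at $\pi(w^*)$.

Thus $q$ parameters are redundant. Let $\mathcal M$ be the level set of $\pi$ through $w^*$, in a neighborhood of that point. Its tangent space there is $\mathcal N=\ker\pi'(w^*)$.

**Assumption 3** The second derivative $\pi''$ at $w^*$ satisfies:

- (i) $\pi''[a,b]\ne0$ for all nonzero $a,b\in\mathcal N$;
- (ii) the linear map $h\mapsto\pi''[h,\cdot]|_{\mathcal N}$ on $\mathbb R^n$ has rank greater than $q$.

For $q=1$, condition (i) says that the curve $\mathcal M$ has nonzero curvature. Condition (ii) says that the redundant direction can turn in at least two independent ways as $w$ moves. For $k\ge2q$, both conditions hold for generic values of $\pi''$. Indeed, $\pi''[a,b]=0$ imposes $k$ conditions on $2q-2$ projective parameters, and the mixed derivatives in (ii) are unconstrained.

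**Assumption 4** $P_0=I/\tau_0$, $|\hat w_0-w^*|\le\tau_0^{-1/2}$, and $0\le\alpha\le1/\tau_0$.

We define discounted sums, the remaining weight of the initialization, and the effective number of data by

$$
\langle f\rangle_t=\sum_{i<t}(1+\alpha)^{i-t}f_i,\qquad \varpi_t=\tau_0(1+\alpha)^{-t},\qquad \tau_t=\varpi_t+\langle1\rangle_t .
$$

The sequence $\tau_t$ is nondecreasing, at most $1/\alpha$, and of order $\min(\tau_0+t,1/\alpha)$. It equals $\tau_0+t$ when $\alpha=0$. For fixed $a\in[0,1)$, we have $\langle\tau^{-a}\rangle_t=O(\tau_t^{1-a})$.

**Theorem 1** *Suppose that Assumptions 1–4 hold. There is a constant $C$ with the following property. If $\tau_0\ge C$ and $L_t=C(\log\tau_t)^C$, then with probability at least $1-1/\tau_0$, for all $t\le\alpha^{-6/5}$ (all $t$ if $\alpha=0$):*

*(i) the $q$ largest eigenvalues of $P_t$ lie between $L_t^{-1}(\varpi_t+\tau_t^{1/2})^{-1}$ and $L_t\tau_t^{-1/3}$, and the others are of order $1/\tau_t$;*

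*(ii) $\operatorname{dist}(\hat w_t,\mathcal M)\le L_t\tau_t^{-1/3}$;*

*(iii) if $\alpha=0$, then $\hat w_t$ converges to a point of $\mathcal M$, and $\sum_{i<t}\operatorname{dist}(\hat w_i,\mathcal M)^2\le L_t$.*

*Proof* We write $f\preceq g$, or $g\succeq f$, for $f\le C(\log\tau_t)^Cg$, where $t$ is the latest time involved. Throughout, $\tau_0$ is large, and the time index is dropped when it is clear.

*Coordinates.* Choose orthonormal coordinates $w=(u,v)\in\mathbb R^k\times\mathbb R^q$ with $w^*=0$ and $\mathcal N=\{u=0\}$. Write $\hat w_t=(u_t,v_t)$ and $B=(\partial_u\pi)^{-1}\partial_v\pi$. Then

$$
B(0)=0,\qquad B'(0)h=(\partial_u\pi)^{-1}\pi''[h,\cdot]|_{\mathcal N}.
$$

The manifold $\mathcal M$ is a graph $u=\phi(v)$, with $\phi'(v)=-B(\phi(v),v)$. The function $r(w)=u-\phi(v)$ satisfies $|r(w)|\asymp\operatorname{dist}(w,\mathcal M)$.

With $G_t=\partial_u\gamma(\hat w_t,x_t)$ we have $H_t=G_t[\,I\ \ B(\hat w_t)\,]$. Put $W_t=G_t^TG_t$, $\xi_t=G_t^Te_t$, $r_t=r(\hat w_t)$, and

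$$
\zeta_t=G_t^T[y_t-\gamma(\hat w_t,x_t)]=\xi_t-W_tr_t+O(|r_t|^2).\tag{2}
$$

The matrices $F_t=E_tW_t=F(\hat w_t)$ and $\Sigma_t=E_t\xi_t\xi_t^T=\Sigma(\hat w_t)$ are smooth functions of $\hat w_t$ and are positive definite near $0$.

Write the quadratic form of $P_t^{-1}$ as

$$
(u+A_tv)^TN_t(u+A_tv)+v^TS_tv,\tag{3}
$$

so that $A_0=0$. Put $D_t=B(\hat w_t)-A_t$. By (1), $(1+\alpha)P_{t+1}^{-1}=P_t^{-1}+H_t^TH_t$ and $K_t=(P_t^{-1}+H_t^TH_t)^{-1}H_t^T$. Completing the square gives

$$
\begin{aligned}
N^+&:=(1+\alpha)N_{t+1}=N+W, & \Delta A&=(N^+)^{-1}WD,\\
S^+&:=(1+\alpha)S_{t+1}=S+D^T[W-W(N^+)^{-1}W]D,\\
S^+\Delta v&=(D-\Delta A)^T\zeta, & \Delta u&=(N^+)^{-1}\zeta-A_{t+1}\Delta v .
\end{aligned}\tag{4}
$$

In particular, $N_tA_t=\langle WB(\hat w)\rangle_t$.

*Slow and fast variables.* Let $\mathcal L_t$ be the plane $\{\hat w_t+(-A_ta,a):a\in\mathbb R^q\}$. By Assumption 3(i), the map $\partial_vB(0):\mathbb R^q\to\mathbb R^{k\times q}$ is injective. Let $\mathcal Y$ be the orthogonal complement of its range.

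For small $\hat w_t$ and $A_t$, the implicit function theorem gives a unique small point $z_t=(z^u_t,z^v_t)\in\mathcal L_t$ such that

$$
Y_t:=B(z_t)-A_t\in\mathcal Y .
$$

This point depends smoothly on the plane. Define

$$
X_t=v_t-z_t^v,\qquad \rho_t=r(z_t),\qquad \chi_t=\tfrac12D_tX_t,\qquad Q_ta=B'(z_t)(-A_ta,a).
$$

The variables $z,Y,\rho$ move slowly, whereas the position $X$ within the plane moves fast. We measure their sizes by

$$
\eta=|\rho|+|Y|+\tau^{-1/2},\qquad \delta=\eta+|X|,\qquad \mu=\eta+|X|^2 .
$$

Note that $\delta\mu\ge1/\tau$. Finally, put

$$
d_t=\|(\tau_t+1)N_t^{-1}F_t-I\|,\qquad \Gamma_t=\langle|X|^2\rangle_t,\qquad \sigma_t=\varpi_t+\Gamma_t .
$$

*Induction hypothesis.* For a small constant $c_1$, we show by induction that

$$
\begin{gathered}
|\hat w|+|A|\le\tau_0^{-1/30},\qquad N\ge c_1\tau I,\qquad c_1\sigma I\le S\le\sigma I/c_1,\\
\eta\le\tau^{-0.49},\qquad \sigma|X|^2\le\tau^{0.02},\qquad \sigma\ge\tau^{1/4}.
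\end{gathered}\tag{5}
$$

These bounds hold at time $0$. They imply $\sigma\le\tau$ and $\delta\le2\tau^{0.01}\sigma^{-1/2}\le2\tau^{-0.115}$. They also give the one-step estimates of Lemma 1 (see the Appendix).

We apply the concentration inequality of Lemma 2 to the finitely many families of sequences used here and in Sect. 3. Each is replaced by zero from the first time at which (5) fails. Let $\mathcal G_t$ be the event that the resulting inequalities hold on all intervals ending by time $t$. It is determined at time $t$. By a union bound, $\mathcal G=\bigcap_t\mathcal G_t$ has probability at least $1-1/\tau_0$.

Suppose that $\mathcal G_t$ occurs and that (5) holds before time $t$. One step changes each bound by at most a factor of two, so (5) holds at time $t$ up to that factor. We now derive stronger estimates at all times up to $t$.

*Step 1: first estimates.* By Lemma 2, $N_t=\varpi_tI+\langle W\rangle_t$ differs from $\varpi_tI+\langle F\rangle_t$ by $O(\tau_t^{1/2}\log\tau_t)$. By Lemmas 1(b) and 2,

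$$
|S_t-\varpi_tI-\langle D^TFD\rangle_t|\preceq1+\langle\delta^2\rangle_t^{1/2}.
$$

Now $\langle\eta^2\rangle_t\le C\tau_t^{0.02}$ is negligible compared with $\sigma_t$. Hence, using Lemma 1(a), $N_t\asymp\tau_tI$ and $S_t\asymp\sigma_tI$, with constants independent of $c_1$. This fixes $c_1$. It also gives $|A_t|\le C\max_{i<t}|\hat w_i|$.

If $\sigma_i|X_i|^2\le\ell$ for all $i<t$, then $(1+\alpha)\Gamma_{i+1}^2\le\Gamma_i^2+3\ell$, and so

$$
\Gamma_t^2\le3\ell\tau_t .\tag{6}
$$

In particular, $\Gamma_t\le2\tau_t^{0.51}$.

We have $|\chi|+\delta\mu\le C(|X|^2+\tau^{-1/2})$. Summing Lemma 1(d) with discounting therefore gives

$$
\tau_t|\rho_t|\preceq\tau_t^{1/2}+\Gamma_t .\tag{7}
$$

Let $\Xi_t=N_t-\tau_tF(z_t)$. Then

$$
(1+\alpha)\Xi_{t+1}-\Xi_t=W_t-F(z_t)-(\tau_t+1)[F(z_{t+1})-F(z_t)].
$$

By Lemma 1(c), this is bounded and has conditional mean $O(\delta)$. Since $\langle|X|\rangle_t\le(\tau_t\Gamma_t)^{1/2}$, Lemma 2 yields

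$$
d\le C\big(\varpi/\tau+|X|+\tau^{-1/4}+(\Gamma/\tau)^{1/2}\big).\tag{8}
$$

*Step 2: the initial phase.* Consider the Lyapunov function

$$
\Phi=X^TSX+2\rho^TN\rho .
$$

Suppose that $\varpi_t\ge\tau_t^{3/4}/2$. Then $t\preceq\tau_t$, and for $i\le t$ we have

$$
\sigma_i\ge\tau_t^{3/4}/2,\qquad \delta_i\le C\tau_t^{-0.365},\qquad \mu_i\le C\tau_i^{-0.49}.
$$

Lemmas 1(e) and 2 give $|v_t-v_0|\preceq\tau_t^{-0.6}$. Also $\Gamma_t\le C\tau_t^{0.27}$, so $\sigma_t\le2\tau_0$. By (7) and Lemma 1(a), $|\rho_t|+|r_t|\preceq\tau_t^{-1/2}$.

It follows that $|\hat w_t|\preceq\tau_0^{-1/2}$. The same bound then holds for $|A_t|$, and hence for $\delta_t$. Thus $\Phi_t\preceq1$ in this phase.

Moreover,

$$
\varpi\delta\preceq\tau^{1/2}\quad\text{at all times}.\tag{9}
$$

We have just proved this in the initial phase. Afterwards, $\varpi\delta\le C\varpi^{1/2}\tau^{0.01}\le C\tau^{0.385}$.

*Step 3: the Lyapunov estimate.* Suppose now that $\varpi\le\tau^{3/4}$. Then $\sigma\le C\tau^{3/4}$, and $d\le C\tau^{-0.1}$ by (8). Put $\lambda=|X|^2/\sigma+1/\tau$. By (5), $\delta\mu^2+\delta^2/\sigma\le C\lambda$. Since $\Delta X=\Delta v-\Delta z^v$, Lemma 1 gives

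$$
\begin{aligned}
X_{t+1}^TS^+X_{t+1}-X^TSX&=4\chi^TW\chi+4\chi^T(\xi-W\rho-W\chi)-2X^TS\Delta z^v+O(\lambda),\\
2\rho_{t+1}^TN^+\rho_{t+1}-2\rho^TN\rho&=-2\rho^TW\rho+4\rho^T(\xi+F\chi+m)+O(\lambda).
\end{aligned}
$$

The terms $\chi^TW\chi$ cancel, and the mixed terms in $\chi$ and $\rho$ cancel in conditional mean. By Lemma 1(c),

$$
-2X^TS\,E_t\Delta z^v\le-\frac{2X^TSX}{\tau+1}+\frac{C\sigma|X|(\eta+\tau^{-0.1}|X|)}{\tau}\le\frac C\tau,
$$

because $\sigma|X|\eta\le C\tau^{0.375+0.01-0.49}$. Also $|\chi|+|\rho|+\sigma|X|/\tau\le C(\lambda\Phi)^{1/2}$. Therefore $(1+\alpha)\Phi_{t+1}-\Phi_t$ has conditional mean at most $C\lambda$ and absolute value at most $C[\lambda(1+\Phi)]^{1/2}$.

Next,

$$
\lambda_i\le2\log\frac{(1+\alpha)^2\sigma_{i+1}\tau_{i+1}}{\sigma_i\tau_i}.
$$

So the sum of $\lambda_i$ over at most $1/\alpha$ consecutive steps is $O(\log\tau_t)$, and $\langle\lambda\rangle_t\le C\log\tau_t$.

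Sum from the end of the initial phase and use Lemma 2. The maximum $\Phi^*=\max_{i\le t}\Phi_i$ satisfies $\Phi^*\preceq1+(\Phi^*)^{1/2}$, so $\Phi^*\preceq1$. With (6), we obtain

$$
\sigma|X|^2\preceq1,\qquad |\rho|\preceq\tau^{-1/2},\qquad \Gamma\preceq\tau^{1/2}.\tag{10}
$$

*Step 4: the slow variables.* By (8)–(10) and Lemma 1(c),

$$
|(\tau+1)E_t\Delta z^v-X|+|(\tau+1)E_t\Delta Y+Y|\preceq\tau^{-1/2}+|X|^2 .\tag{11}
$$

The quantity $(1+\alpha)\tau_{t+1}Y_{t+1}-\tau_tY_t=(\tau+1)\Delta Y+Y$ is bounded. Summing it with (11) and Lemma 2 gives $\tau|Y|\preceq\tau^{1/2}$. Hence

$$
\eta\preceq\tau^{-1/2},\qquad \delta\preceq\sigma^{-1/2}.\tag{12}
$$

Divide time into *windows* $[T_j,T_{j+1})$, where $T_0=0$ and $T_{j+1}=T_j+\lfloor\tau_{T_j}\rfloor$. Within a window, $\tau$ at most doubles and the discount factors are at least $1/e$. By (10) and (12), the sums over a window satisfy $\sum|X_i|^2\preceq\tau^{1/2}$ and $\sum\delta_i\preceq\tau^{3/4}$. By Lemmas 1(c) and 2, the displacement of $z$ within the window is $\preceq\tau^{-1/4}$.

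The numbers $\tau_{T_j}$ grow geometrically until they are of order $1/\alpha$, and at most $C\alpha^{-1/5}$ windows follow. Adding the displacements gives

$$
|z_t|\le C(\tau_0^{-0.245}+\alpha^{0.045}).
$$

Therefore $|\hat w_t|+|A_t|\le C\tau_0^{-0.045}$.

*Step 5: self-excitation.* Call an interval $[a,b)$ a *block* if $b-a\le\tau_a$ and $\sum_{a\le i<b}|X_i|^2\le10\sigma_a$. On a block, $\tau_i\asymp\tau:=\tau_a$ and $\sigma_i\asymp\sigma:=\sigma_a$. The sums below run over the block.

By (12), $\sum\eta_i^2\preceq1$ and $\sum\delta_i^2\preceq\sigma$. Hence

$$
\sum\delta_i\mu_i\le\Big(\sum\delta_i^2\sum\eta_i^2\Big)^{1/2}+\max_i\delta_i\sum|X_i|^2\preceq\sigma^{1/2}.
$$

Lemma 1(c) and (e) then give

$$
|\Delta X_i|\le\bar m_i:=C(\delta_i/\sigma_i+1/\tau_i),\qquad \sum\bar m_i^2\preceq\sigma^{-1},\qquad \sum|E_i\Delta X_i|\preceq\sigma^{-1/2}.\tag{13}
$$

Define $h$ by $h(0)=h'(0)=0$ and $h''(x)=(x^2+1/\tau)^{-1/2}$. Then $|h'|\le C\log\tau$ on $[-1,1]$. Let $V_i$ be the sum of $h$ over the coordinates of $X_i$, so that $0\le V_i\preceq\sigma^{-1/2}$ and $|\Delta V_i|\preceq\bar m_i$.

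Since $\bar m_i\le|X_i|+\tau^{-1/2}$, Taylor's formula gives

$$
E_i\Delta V_i\ge\frac{c\,E_i|\Delta X_i|^2}{|X_i|+\tau^{-1/2}}-C\log\tau\,|E_i\Delta X_i| .
$$

By (13) and Lemma 2, the first terms on the right have sum $\preceq\sigma^{-1/2}$. Inserting the lower bound of Lemma 1(e), we find that on every block

$$
\sum\frac{|X_i|^2+|Y_i|^2}{|X_i|+\tau^{-1/2}}\preceq\sigma^{3/2}.\tag{14}
$$

Each term in (14) is at least $\frac12\min(\tau^{1/2}|Y_i|^2,\tau^{-1/2})$. By (12), the sum $\Upsilon=\sum|Y_i|^2$ therefore satisfies $\tau^{1/2}\Upsilon\preceq\sigma^{3/2}$.

We claim that $\sigma\succeq\tau^{1/3}$ if a whole window is a block. We may assume $\sigma\le\tau^{1/3}$, and it suffices to show that $\Upsilon\succeq1$. Summation by parts gives

$$
\sum(b-i)\,\Delta(|Y_i|^2)\le\Upsilon+|Y_b|^2 .
$$

By Lemma 1(c),

$$
E_i\Delta(|Y_i|^2)\ge c\tau^{-2}-2|Y_i||E_i\Delta Y_i|,\qquad |\Delta(|Y_i|^2)|\le C(|Y_i|/\tau+\tau^{-2}).
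$$

By (11) and (12), $\tau|E_i\Delta Y_i|\preceq\tau^{-1/2}+|X_i|^2$. Lemma 2 and the Cauchy–Schwarz inequality now give

$$
1\preceq\Upsilon+\Upsilon^{1/2}+\sigma\tau^{-1/2}.
$$

The last term is at most $\tau^{-1/6}$, so the claim follows.

If a window is not a block, then $\sigma$ grows across it by a factor of at least $11/e>4$, and so $\sigma\tau^{-1/3}$ increases. Within any window, $\sigma$ loses at most a factor $e$. Since $\sigma_0=\tau_0$, induction over the windows gives

$$
\sigma_t\succeq\tau_t^{1/3}.\tag{15}
$$

*Conclusion.* Steps 1–5 restore all the bounds in (5), which completes the induction. By (3), $P_t$ has $k$ eigenvalues of order $1/\tau_t$ and $q$ eigenvalues of order $1/\sigma_t$. So (10) and (15) prove (i). Statement (ii) follows from $|r|\le C\mu\preceq\tau^{-1/2}+1/\sigma$.

If $\alpha=0$, the displacements in Step 4 are summable, and $X_t\to0$. Thus $\hat w_t$ converges, and its limit lies in $\mathcal M$ by (ii). Finally, $|r_i|^2\le C(\eta_i^2+|X_i|^4)\preceq\lambda_i$, which proves (iii). □

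For a linear model with redundant parameters, $\|P_t\|=(1+\alpha)^t/\tau_0$. At the end of the horizon this exceeds $\exp(c\,\alpha^{-1/5})$, whereas Theorem 1 gives $\alpha^{1/3}$ up to logarithms. The bounded covariance assumed in [1, 3] can therefore be produced by the filter itself, and it is no evidence that the parameters have been identified.

## 3 Exact rates with one redundant parameter

In the variable $\pi(w)$, Problem NLS$_t$ is a regular regression problem. Its solutions in a small ball around $w^*$ are therefore almost surely within $t^{-1/2+o(1)}$ of $\mathcal M$. Theorem 1(iii) shows that the EKF is nearly as accurate on average. The next theorem shows that it is much less accurate at infinitely many times.

**Theorem 2** *Suppose that Assumptions 1–4 hold with $q=1$, $\alpha=0$, and $\tau_0$ sufficiently large. With probability at least $1-1/\tau_0$, the conclusions of Theorem 1 hold and*

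$$
\limsup_{t\to\infty}\frac{\log\operatorname{dist}(\hat w_t,\mathcal M)}{\log t}=-\frac13,
$$

$$
\limsup_{t\to\infty}\frac{\log\|P_t\|}{\log t}=-\frac13,\qquad
\liminf_{t\to\infty}\frac{\log\|P_t\|}{\log t}=-\frac12 .
$$

*Proof* We use three classical almost sure statements.

- If $V_t,b_t\ge0$ are adapted and $E_tV_{t+1}\le V_t+b_t$, then $V_t$ converges on the event $\sum b_t<\infty$ (Robbins–Siegmund [12]).
- Let $M_t$ be a martingale with bounded increments and cumulative conditional variance $V_t$. It converges on the event $V_\infty<\infty$. On the complementary event, $\limsup|M_t|/(2V_t\log\log V_t)^{1/2}=1$ [13, 14].
- Adapted events occur infinitely often on the event that their conditional probabilities have infinite sum (conditional Borel–Cantelli lemma [14]).

All processes are stopped when $\mathcal G_t$ first fails, and all conclusions hold almost surely on $\mathcal G$. Constants may depend on the exponents chosen below. Now $X_t$ and $S_t$ are scalars, $Q_t$ is a vector in $\mathbb R^k$, and $\sigma_t$ is nondecreasing. Put

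$$
\nu_t=Q_t^T\Sigma_tQ_t\ge c,\qquad \kappa_t=\sigma_t^{-2}+\tau_t^{-1},\qquad U_t=(X_t^2+\tau_t^{-2\beta})^{\theta/2},
$$

where $0<\theta<1$ and $0<\beta<1/2$. Lemma 3 gives, for large $t$,

$$
E_tU_{t+1}\le U_t\Big(1-\theta\Big[\frac1\tau+\frac{Q^TF\rho}{S}+\frac{(1-\theta)\nu}{2S^2}\Big]+\tau^{-c}\kappa\Big)+C(\log\tau)^C\kappa\tau^{-\beta\theta}.\tag{16}
$$

*Step 1: $\sigma_t<\tau_t^{0.495}$ infinitely often.* Let $M_t=\sum_{i<t}\xi_i$. By Lemma 1(a) and (d),

$$
N_t\rho_t=N_0\rho_0+M_t+\sum_{i<t}m_i+\tfrac12\sum_{i<t}X_i^2F_iQ_i+O\Big(\sum_{i<t}\delta_i\mu_i\Big).
$$

On each window, $\delta\preceq\tau^{-1/6}$, $\sum\mu_i\preceq\tau^{1/2}$, and $\sum\mu_i^2\preceq1$. Hence $\sum_{i<t}\delta_i\mu_i\preceq\tau_t^{1/3}$ and, by Lemma 2, $|\sum_{i<t}m_i|\preceq1$.

Also $Q_t^TF_iQ_i>0$, since all three factors are close to their values at the origin. For large $t$, (8) gives $d_t\preceq\tau_t^{-1/6}$. Consequently, for large $t$,

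$$
Q_t^TF_t\rho_t\ge-\omega_t,\qquad \omega_t:=|Q_t^TM_t|/\tau_t+\tau_t^{-0.6}.
$$

We next show that

$$
\sum_{i<t}\omega_i^2/\nu_i=(1+o(1))\log t .\tag{17}
$$

This is the usual quadratic strong law. For a fixed vector $a$,

$$
\sum_{i<t}\frac{(a^TM_i)^2}{\tau_i\tau_{i+1}}
=\sum_{i<t}\frac{(a^T\xi_i)^2}{\tau_{i+1}}+2\sum_{i<t}\frac{(a^TM_i)(a^T\xi_i)}{\tau_{i+1}}-\frac{(a^TM_t)^2}{\tau_t}.
$$

The matrices $\Sigma_t$ converge to some $\Sigma_\infty$, so the first sum on the right is $(a^T\Sigma_\infty a+o(1))\log t$. The last term is $O(\log\log t)$. The middle term is a martingale with bounded increments and cumulative variance $O(\log t\log\log t)$, so it is $o(\log t)$. Since $z_t$ and $A_t=B(z_t)-Y_t$ converge, so does $Q_t$. Polarization now proves (17).

Take $\theta=1/5$ and $\beta=2/5$ in (16). We have

$$
-\frac\omega S+\frac{3\nu}{8S^2}\ge-\frac{2\omega^2}{3\nu},\qquad \frac38<\frac{1-\theta}2 .
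$$

For large $t$, the factor multiplying $U_t$ in (16) is thus at most

$$
1+\theta\Big[\frac{2\omega_t^2}{3\nu_t}-\frac{0.99}{\tau_t}\Big].
$$

Let $\Pi_t$ be the product of these numbers from a large fixed time to $t-1$. By (17), $\Pi_t=t^{-\theta(0.99-2/3)+o(1)}$.

Suppose that $\sigma_t\ge\tau_t^{0.495}$ eventually. Then $\kappa_t\le2\tau_t^{-0.99}$, and the last term of (16), divided by $\Pi_{t+1}$, is $O(t^{-1.005})$. By the Robbins–Siegmund theorem, $U_t/\Pi_t$ is bounded. Hence $|X_t|=O(t^{-0.32})$ and $\sigma_t=O(t^{0.36})$, a contradiction.

*Step 2: $\liminf\log\sigma_t/\log t=1/3$.* Call a time $T$ *quiet* if $\sigma_T\le T^{0.496}$ and $\sigma_TX_T^2\le T^{-0.005}$. For large $t$, the interval $[t/2,t)$ contains a time $T$ with $X_T^2\le3\sigma_t/t$. By Step 1, there are infinitely many quiet times.

Fix a small $\varepsilon>0$. Choose $\theta<1$ and $\beta\in[0.4,0.5)$ such that

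$$
\theta/2-2+(3-\varepsilon)(1-\beta\theta)<0 .
$$

This is possible because the left side equals $-\varepsilon/2$ at $\theta=1$, $\beta=1/2$.

Start at a large quiet time $T$. Put $\sigma=\sigma_T$ and $T'=\max(T,\lceil\sigma^{3-\varepsilon}\rceil)$. Run until time $T'$ or until $\sigma_t>2\sigma$. During this period $\sigma_t\le2t^{0.496}$, so $1/\tau$ and $|\rho|/S$ are negligible compared with $\sigma^{-2}$. Thus (16) becomes

$$
E_tU_{t+1}\le U_t-cU_t/\sigma^2+C(\log\tau_t)^C\tau_t^{-\beta\theta}/\sigma^2 .
$$

Summing over the period gives

$$
E_T\sum U_t\preceq\sigma^2U_T+\sigma^{(3-\varepsilon)(1-\beta\theta)}.
$$

By (10), $X_t^2\preceq\sigma^{\theta/2-1}U_t$. Therefore

$$
\sigma^{-1}E_T\sum X_t^2\preceq\sigma^{\theta/2}U_T+\sigma^{\theta/2-2+(3-\varepsilon)(1-\beta\theta)}\le CT^{-c}.
$$

By Markov's inequality, the conditional probability that $\sigma_t$ exceeds $2\sigma$ by time $T'$ is at most $1/2$. Repeat the trial from the next quiet time after $T'$. The conditional Borel–Cantelli lemma shows that $\sigma_{T'}\le2(T')^{1/(3-\varepsilon)}$ infinitely often. Together with (15), this proves the claim.

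*Step 3: large errors.* Fix $\varepsilon\in(0,0.1)$, and let $T$ be large with $\sigma:=\sigma_T\le T^{1/3+\varepsilon}$. By (15), $\sigma_t$ reaches $2\sigma$ before time $T^2$. The intervening period is a union of $O(\log T)$ blocks. On one of them, say $[a,b)$, we have $\sum X_i^2\succeq\sigma$.

Put $x^*=\tau_a^{-1/2}+\max_{a\le i\le b}|X_i|$. We have

$$
\Delta(X_i^2)=2X_i\Delta X_i+(\Delta X_i)^2,\qquad |\Delta(X_i^2)|\le(2|X_i|+\bar m_i)\bar m_i .
$$

Sum over the block, using (13) and Lemmas 1(e) and 2. This gives

$$
\sigma^{-1}\preceq(x^*)^2+x^*\sigma^{-1/2}.
$$

Hence $X_t^2\succeq1/\sigma\ge t^{-1/3-\varepsilon}$ for some $t\in[a,b]$. By Lemma 1(a) and (12),

$$
|r_t|\ge cX_t^2-C\eta_t\succeq t^{-1/3-\varepsilon}.
$$

Together with Theorem 1(ii), this proves the assertion on the error.

*Step 4: $\limsup\log\sigma_t/\log t=1/2$.* The upper bound follows from (10). Suppose that $\sigma_t\le t^{1/2-\varepsilon}$ eventually. For $Z_t=S_t^{1/2}X_t$,

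$$
\Delta Z=(S^+)^{1/2}\Delta v+X[(S^+)^{1/2}-S^{1/2}]-(S^+)^{1/2}\Delta z^v .
$$

By Lemma 1(b), the first two terms have conditional means

$$
-S^{-1/2}D^TF(\rho+DX/2)\qquad\text{and}\qquad \tfrac12S^{-1/2}XD^TFD,
$$

up to $O(\delta^2\mu\,\sigma^{-1/2})$. Their leading parts cancel, and so

$$
|E_t\Delta Z|\le C\big[(\delta\eta+\delta^4)\sigma^{-1/2}+\delta\sigma^{1/2}/\tau\big].
$$

On a block, (14) and (15) give $\sum\delta_i\preceq\sigma^{3/2}+\tau^{1/2}\preceq\sigma^{3/2}$. Also $\sum\delta_i^4\preceq1$. Hence

$$
\sum|E_i\Delta Z_i|\preceq\sigma\tau^{-1/2}+\sigma^{-1/2}+\sigma^2/\tau\le C\tau^{-c}.
$$

Each window splits into $O(\log\tau)$ blocks. Therefore $Z_t$ differs by a bounded sequence from the martingale $\tilde Z_t=\sum_{i<t}(\Delta Z_i-E_i\Delta Z_i)$.

The increments of $\tilde Z$ equal $XQ^T\xi/S^{1/2}+O(\mu\sigma^{-1/2}+\sigma^{1/2}/\tau)$. By (10), (12), and (15) alone, the squares of the remainders have bounded sum. The conditional variance accumulated between times $T$ and $T'$ is thus of order $\log(\sigma_{T'}/\sigma_T)$, up to an additive constant.

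By the law of the iterated logarithm, for every constant $R$ we have $\tilde Z_T^2\ge R\log\sigma_T$ infinitely often. Starting from such a time, let $T'$ be the first time with $\sigma_{T'}\ge\sigma_T^2$. For large $R$, Kolmogorov's inequality shows that $|\tilde Z_t|\ge|\tilde Z_T|/2$ throughout $[T,T']$ with conditional probability at least $1/2$.

By the conditional Borel–Cantelli lemma, $|Z_t|\ge1$ throughout infinitely many of these intervals. On each of them,

$$
\Delta(\sigma_t^2)\ge2\sigma_tX_t^2\ge c,
$$

so $T'-T\le C\sigma_{T'}^2$. Since $T\le\sigma_T^4\le\sigma_{T'}^2$, we obtain $\sigma_{T'}\ge c(T')^{1/2}$, a contradiction.

As $\|P_t\|\asymp1/\sigma_t$, Steps 2 and 4 prove the assertions on the covariance. □

## 4 Applications

Assumption 3 is easy to check when the redundancy comes from a symmetry. Let the affine vector field $V(w)=Jw+j$ be tangent to the level sets of $\pi$. Differentiating $\pi'(w)V(w)=0$ gives

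$$
\pi''[h,V(w^*)]=-\pi'(w^*)Jh .\tag{18}
$$

If $q=1$ and $V(w^*)\ne0$, Assumption 3 therefore amounts to two conditions:

- $JV(w^*)$ is not a multiple of $V(w^*)$;
- the range of $J$ and the vector $V(w^*)$ together span at least three dimensions.

In all the examples, the data and the initialization are as in Assumptions 1 and 4, with $\tau_0$ large.

### 4.1 Neural networks and bilinear regression

Consider a one-hidden-layer network with a trainable activation gain $a$:

$$
\gamma(w,x)=\sum_jc_j\tanh(a\,b_j^T\tilde x),\qquad \tilde x=(x,1).
$$

Suppose that $a^*\ne0$ and that the ordinary network with weights $\pi(w)=(c_j,ab_j)_j$ has a nonsingular information matrix (see [15] for conditions). Then $q=1$. In the variables $(a,b,c)$, we have $V=(a,-b,0)$ and $JV=(a,b,0)$, and $J$ has rank at least three. Both theorems apply. One superfluous gain thus changes the pathwise error exponent of EKF training from $1/2$ to $1/3$.

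The same computation covers $\gamma(w,x)=a^T\Psi(x)b$, the form taken by Hammerstein models. Here we require that $a^*,b^*\ne0$, that $\dim a+\dim b\ge3$, and that the entries of $\Psi(x_t)$ be linearly independent random variables. The smallest example is $y=a(b_1x^{(1)}+b_2x^{(2)})+e$.

### 4.2 Mapping and localization

In the example of [6], a stationary robot with heading $\varphi$ repeatedly measures the range and bearing of a landmark. The measurements depend on the state only through its linear image $w=(\varphi,l)$, where $l\ne0$ is the landmark's position minus the robot's. The estimate and covariance of this image obey (1) on their own.

Here $\pi(w)$ is $l$ rotated by $-\varphi$. If $\Omega$ denotes rotation by a right angle, then $V=(1,\Omega l)$ and $JV=(0,-l)$. Both conditions above hold. By (3), the reported heading variance is of order $1/\sigma_t$. For the standard EKF, with high probability, it therefore tends to zero and oscillates between $t^{-1/2+o(1)}$ and $t^{-1/3+o(1)}$, although the heading is unobservable.

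For an example with $q=3$, let $w$ consist of $m\ge4$ points spanning $\mathbb R^3$. Measure all squared distances among these points and the origin. Then $\pi$ is a local chart for their Gram matrix, and $\mathcal N$ consists of infinitesimal rotations.

By (18), failure of Assumption 3(i) for nonzero rotation vectors $a,b$ would make $ba^T-(a^Tb)I$ skew-symmetric. Taking the trace gives $a^Tb=0$. This is impossible, because a matrix of rank one is not skew-symmetric. The rank in Assumption 3(ii) is at least $2m-3>3$, again by (18). Hence Theorem 1 applies.

## 5 Conclusions

Near a solution manifold with curved redundancy, measurement noise makes the EKF generate its own excitation. With high probability, this prevents covariance windup over the horizon considered and, without inflation, drives the whole covariance to zero. With one redundant parameter, it also produces recurring errors of size $t^{-1/3+o(1)}$, which batch least squares does not have.

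The results are local and require bounded noise. They do not cover the additive term $\epsilon I$ of [1] or inflation beyond $\alpha^{-6/5}$ steps. Nor do they cover networks with a separate scaling symmetry for each of several neurons, for which Assumption 3(i) fails. For $q\ge2$, Theorem 1 bounds the exponents, but their exact values remain open.

## Appendix

We prove the three lemmas used above, in the notation of the proof of Theorem 1.

**Lemma 1** *Suppose that Assumptions 1–3 hold, that (5) holds up to time $t$, and that $\tau_0$ is large. Then:*

*(a) $D=Y+QX+O(|X|^2)$ and $r=\rho+\chi+O(\delta\mu)$. Moreover $|D|\asymp|X|+|Y|$, and $|Da|\ge c|X|-|Y|$ for every unit vector $a$.*

*(b) $S^+-S=D^TWD+O(\delta^2/\tau)$, and*

$$
S^+\Delta v=D^T\zeta+O(\delta/\tau)=D^T\xi-D^TW(\rho+\chi)+O(\delta^2\mu).
$$

*(c) $|\Delta z|+|\Delta Y|\le C/\tau$, $|E_t\Delta z|\le C\delta/\tau$, and $E_t|\Delta Y|^2\ge c/\tau^2$. Moreover*

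$$
|(\tau+1)E_t\Delta z^v-X|+|(\tau+1)E_t\Delta Y+Y|\le C(|\rho|+\delta^2+d\delta).
$$

*(d) $N^+\rho_{t+1}-N\rho=\xi+F\chi+m+O(\delta\mu)$, where $E_tm=0$ and $|m|\le C\mu$.*

*(e) $|\Delta v|\le C\delta/\sigma$, and*

$$
E_t\Delta v=-S^{-1}D^TF(\rho+\chi)+O(\delta^2\mu/\sigma)=O(\delta\mu/\sigma),
$$

$$
E_t|\Delta X|^2\ge c(|X|^2+|Y|^2)/\sigma^2-C/\tau^2 .
$$

*Proof* (a) Since $\hat w=z+(-AX,X)$, Taylor's formula gives the expansion of $D$. The map $Q$ is close to $\partial_vB(0)$. Hence $(Y',a)\mapsto Y'+Qa$ is an isomorphism from $\mathcal Y\times\mathbb R^q$ onto $\mathbb R^{k\times q}$, with bounded inverse. By Assumption 3(i) and compactness, $|(QX)a|\ge c|X||a|$. This proves the bounds on $D$.

Along the segment from $z$ to $\hat w$, the derivative of $r$ in the direction $(-AX,X)$ is $(B-A+O(|r|))X$. Thus $|r|\le C\mu$ on the segment. Integration gives

$$
r=\rho+YX+\tfrac12(QX)X+O(|X|\mu)=\rho+\chi+O(\delta\mu).
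$$

(b) By (2) and (a), $\zeta=\xi-W(\rho+\chi)+O(\delta\mu)$. Insert this in (4), and use $|\Delta A|\le C\delta/\tau$ and $1/\tau\le\delta\mu$.

(c) By (4), the plane $\mathcal L_{t+1}$ contains the point $z+(s,0)$, where

$$
N^+s=\zeta+WDX=\xi+W(\chi-\rho)+O(\delta\mu).\tag{19}
$$

Both $s$ and $\Delta A$ are $O(1/\tau)$. So are $\Delta z$ and $\Delta Y$, by smooth dependence on the plane. Hence

$$
\Delta z=(s-A\Delta z^v,\Delta z^v)+O(\tau^{-2}).
$$

Expanding $Y=B(z)-A$ gives

$$
\Delta Y-Q\Delta z^v=\partial_uB(z)s-(N^+)^{-1}WD+O(\tau^{-2}).\tag{20}
$$

The matrices $N^+$ and $S^+$ depend on the new datum only through $x_t$, whereas $\xi$ has mean zero given $x_t$ and the past. Thus $|E_ts|\le C(|\rho|+\delta^2)/\tau$. The conditional mean of the right side of (20) is therefore

$$
-\frac{Y+QX}{\tau+1}+O\Big(\frac{|\rho|+\delta^2+d\delta}{\tau}\Big).
$$

Since $\Delta Y\in\mathcal Y$ and $d\le C$, the isomorphism in (a) gives the assertions on the means.

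By (20), $\Delta Y$ is the $\mathcal Y$-component of $\partial_uB(z)N^{-1}\xi$, up to $O(\delta/\tau)$. Assumption 3(ii) says that the range of $\partial_uB(0)$ is not contained in that of $\partial_vB(0)$. Since $\Sigma\ge cI$ and $N\le C\tau I$, it follows that $E_t|\Delta Y|^2\ge c/\tau^2$.

(d) We have $\Delta\rho=s+\Theta\Delta z^v+O(\tau^{-2})$. Here $\Theta=-A-\phi'(z^v)=Y+O(|\rho|)$ is known at time $t$. Multiply by $N^+$, and use (19) and (c). The assertion follows with

$$
m=(W-F)\chi+N\Theta(\Delta z^v-E_t\Delta z^v).
$$

(e) The assertions on $\Delta v$ follow from (b), because $E_t[(S^+)^{-1}D^T\xi]=0$ and $(S^+)^{-1}=S^{-1}+O(\delta^2/\sigma^2)$. Finally, $\Delta X=(S^+)^{-1}D^T\zeta+O(1/\tau)$ and $E_t\zeta\zeta^T\ge cI$. The lower bound follows from $|D|\ge c(|X|+|Y|)$. □

**Lemma 2** *Fix integers $0\le a<b\le\alpha^{-6/5}$. Let $f_i$ be scalars, vectors, or matrices of fixed size, known at time $i+1$. Suppose that $|f_i|\le\bar f_i\le\tau_b^{10}$, where $\bar f_i$ is known at time $i$. With probability at least $1-(\tau_0+b)^{-10}$,*

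$$
\Big|\sum_{a\le i<b}(f_i-E_if_i)\Big|\le C\log\tau_b\,\Big(\tau_b^{-10}+\sum_{a\le i<b}\bar f_i^2\Big)^{1/2}.
$$

*The sequences may depend on $a$ and $b$, so discounted sums are included.*

*Proof* Fix a coordinate and a number $V>0$. Stop the sum before $\sum\bar f_i^2$ exceeds $V$. By the Azuma–Hoeffding exponential bound, its absolute value exceeds $x$ with probability at most $2\exp(-x^2/8V)$. Apply this with $x=CV^{1/2}\log\tau_b$ to the $O(\log\tau_b)$ relevant values $V=2^j\tau_b^{-10}$. Since $\tau_0+b\le C\tau_b^{6/5}$, a union bound completes the proof. □

**Lemma 3** *Under the hypotheses of Theorem 2, fix $\theta\in(0,1)$ and $\beta\in(0,1/2)$. Then (16) holds on $\mathcal G_t$ for all large $t$.*

*Proof* Put $\ell=|X|+\tau^{-\beta}$. By (10), (12), and (15), for large $t$,

$$
\delta\le\min(\ell,\tau^{-c}),\qquad \mu\le\tau^{-c}\ell,\qquad \mu/\sigma\preceq\kappa .
$$

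Also $D=QX+O(\mu)$. Lemma 1 and (11) therefore give

$$
E_t\Delta X=-\Big[\frac1\tau+\frac{Q^TF\rho}{S}+\frac{D^TFD}{2S}\Big]X+O(\tau^{-c}\kappa\ell)
$$

and

$$
\Delta X=\frac{XQ^T\xi}{S}+O\Big(\frac\mu\sigma+\frac1\tau\Big)=\frac{XQ^T\xi}{S}+O(\tau^{-c}\kappa^{1/2}\ell).
$$

In particular, $|\Delta X|\le C\kappa^{1/2}\ell$ and $E_t(\Delta X)^2=\nu X^2/S^2+O(\tau^{-c}\kappa\ell^2)$.

The function $\psi(x)=(x^2+\tau^{-2\beta})^{\theta/2}$ satisfies

$$
0\le x\psi'(x)=\theta\psi(x)+O(\tau^{-\beta\theta}),\qquad x^2\psi''(x)=-\theta(1-\theta)\psi(x)+O(\tau^{-\beta\theta}).
$$

Moreover $|\psi^{(j)}(x)|\le C\psi(x)(|x|+\tau^{-\beta})^{-j}$ for $j\le3$.

Since $\tau$ increases, $U_{t+1}\le\psi(X+\Delta X)$. Expand to second order, with remainder $O(\kappa^{3/2}U_t)$, and take the conditional mean. The term containing $D^TFD$ is nonpositive and can be dropped. Since $|Q^TF\rho|/S\preceq\kappa$, the remaining terms give (16). □

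## References

1. Alessandri, A., Cuneo, M., Pagnan, S., Sanguineti, M.: A recursive algorithm for nonlinear least-squares problems. Comput. Optim. Appl. **38**, 195–216 (2007)
2. Bertsekas, D.P.: Incremental least squares methods and the extended Kalman filter. SIAM J. Optim. **6**(3), 807–822 (1996)
3. Reif, K., Günther, S., Yaz, E., Unbehauen, R.: Stochastic stability of the discrete-time extended Kalman filter. IEEE Trans. Autom. Control **44**(4), 714–728 (1999)
4. Cénac, P., Godichon-Baggioni, A., Portier, B.: An efficient averaged stochastic Gauss–Newton algorithm for estimating parameters of non linear regressions models. arXiv:2006.12920
5. Dereich, S., Kassing, S.: Central limit theorems for stochastic gradient descent with averaging for stable manifolds. arXiv:1912.09187
6. Julier, S.J., Uhlmann, J.K.: A counter example to the theory of simultaneous localization and map building. In: Proc. IEEE Int. Conf. on Robotics and Automation (2001)
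7. Huang, S., Dissanayake, G.: Convergence and consistency analysis for extended Kalman filter based SLAM. IEEE Trans. Robot. **23**(5), 1036–1049 (2007)
8. Huang, G.P., Mourikis, A.I., Roumeliotis, S.I.: Analysis and improvement of the consistency of extended Kalman filter based SLAM. In: Proc. IEEE Int. Conf. on Robotics and Automation (2008)
9. Barrau, A., Bonnabel, S.: An EKF-SLAM algorithm with consistency properties. arXiv:1510.06263
10. Anderson, B.D.O.: Adaptive systems, lack of persistency of excitation and bursting phenomena. Automatica **21**(3), 247–258 (1985)
11. Baxendale, P.H., Stroock, D.W.: Large deviations and stochastic flows of diffeomorphisms. Probab. Theory Relat. Fields **80**, 169–215 (1988)
12. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Rustagi, J.S. (ed.) Optimizing Methods in Statistics, pp. 233–257. Academic, New York (1971)
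13. Freedman, D.A.: On tail probabilities for martingales. Ann. Probab. **3**(1), 100–118 (1975)
14. Hall, P., Heyde, C.C.: Martingale Limit Theory and Its Application. Academic, New York (1980)
15. Fukumizu, K.: A regularity condition of the information matrix of a multilayer perceptron network. Neural Netw. **9**(5), 871–879 (1996)
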